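# The Price of Capacity Determines How Often Domain Data Can Be Repeated

Claude

*Autonomous unpublished manuscript*

## Abstract

Scarce domains are often repeated in a pretraining mixture, and the repetition count $e$ is found by sweeping. We prove a law for this count for learners that reach the best training loss possible at their model size. The law involves one quantity, the *price of capacity* $\lambda$: the total training loss saved by one more nat of model size. With no structural assumption on the data, $e\ll\lambda$ passes are as good as $e$ times as much fresh data, with leading constant one. Overfitting begins at a sharp threshold, $e=\lambda$ for cross-entropy and $e=\lambda/(2\sigma^2)$ for squared loss with noise level $\sigma^2$. Beyond it, a rate–distortion formula gives the test loss. On Zipf domains, the rescaled test loss converges to a function of $e/\lambda$ alone. The best ratio is therefore independent of the amount of unique data, the model size and the other domains. This yields a rule for transferring repetition counts across scales, and shows that matching tokens per parameter is not conservative for such learners.

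## 1 Introduction

Pretraining corpora combine abundant web text with smaller, more valuable domains. Repeating a small domain keeps it from being diluted, until the model starts to fit its noise. The best count is expensive to find at full scale, so it is usually tuned on a small proxy.

Li et al. (2026) measured this count at a fixed number of tokens per parameter (TPP). It barely depended on the amount of unique domain data, was higher for domains with lower loss, and grew mildly with model size. They left two questions open. What quantitative rule carries the count from a small model to a large one? And how do several repeated domains interact? Their theory, a one-hot regression on a single dataset, has no mixture in which to pose these questions.

We answer both for learners whose only limitation is model size. Suppose that one more nat of size lowers the total training loss by $\lambda$. Under cross-entropy, spending that nat on the noise of a token seen $e$ times saves $e$. This suggests that $e/\lambda$ governs overfitting.

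That argument concerns only the training loss, and two obstacles separate it from a theorem about test loss. First, the model may be much larger than the domain's dataset, so bounds based on model size are vacuous. Second, memorization might be harmless on unseen contexts. We overcome both and prove the following.

- **Well below the price, repeated data is as good as fresh data.** The excess test losses agree up to factors $1\pm O(\sqrt{e/\lambda})$ in the loss and in the mixture weight (Theorem 4.2).

- **Overfitting has a sharp threshold and an exact cost.** Neither depends on the amount of unique data. Above the threshold, memorization damages test predictions in every near-optimal model (Theorem 4.3).

- **The loss curves of a Zipf domain collapse onto one function of $e/\lambda$.** The optimal count is therefore proportional to $\lambda$ (Theorem 4.4). The same curves hold for uncompressed threshold networks, where the domains interact through one budget equation (Theorem 5.1).

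- **For scarce domains, the price can be read from the web scaling law.** No repetition experiment is needed to compute it (Proposition 5.2).

The learners are idealized, and we do not analyze finite-time SGD. The theory does not reproduce the mild growth at fixed TPP. Under a power law it predicts a decline, as Section 5.2 explains.

## 2 Related Work

**Repetition in Pretraining.** Muennighoff et al. (2023) found that a few epochs are nearly as good as fresh data. Sedova et al. (2026), Zhou et al. (2026) and Wang and Kanamori (2026) give empirical rules for mixtures. The theoretical analyses closest to this setting use linear models, either with repetition (Yan et al., 2025; Yang et al., 2026; Chudnovsky et al., 2026) or with mixing (Wu et al., 2026). Our results cover cross-entropy and unrestricted model classes.

**Capacity Allocation.** Hernandez et al. (2022) argued informally that repeated data is memorized once this pays for the capacity it uses. The closest formal work is by Gu et al. (2025), from whom we take the idea of allocating capacity by marginal value. They prove a threshold for acquiring noiseless facts. Their learner minimizes the *population* loss, so it cannot overfit or distinguish repeated from fresh data. Ours sees only a finite training set.

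**Description Length and Overfitting.** Upper bounds for penalized likelihood and tempered posteriors go back to Barron and Cover (1991) and Zhang (2006), whose exponential-moment method we use. Kuzborskij et al. (2019) and Bu et al. (2021) study the generalization gap of Gibbs learners. Manoj and Srebro (2023) and Harel et al. (2024) analyze the smallest interpolating programs and networks. Zhu and Srebro (2025) find the worst-case classification error, over priors, along a regularization path. We obtain two-sided results for a given domain that may be an arbitrarily small part of a mixture.

Theorem 4.1 is a weighted form of a covering argument of Vereshchagin and Vitányi (2010). The fact that good lossy codes imitate the optimal rate–distortion channel on the data they encode appears in Donoho (2002) and Weissman and Ordentlich (2005).

## 3 Setup

**Data.** There are domains $j=0,\dots,J$, and domain $0$ is the web. An example is a context $x\in\{0,1\}^d$ and a label $y$ from a vocabulary of size $V$. Each context begins with a tag naming its domain. Domain $j$ supplies $U_j\ge1$ independent examples, each repeated $e_j$ times, with $e_0=1$. The token budget is $D=\sum_j e_jU_j$. We assume $D,d\ge2$.

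**Losses.** Predictions lie in a set $\mathcal A$ that is finite or a rational polytope. The loss $\ell(a,y)\in[0,B]$ is continuous and computable. Our main case is *cross-entropy*. There, $\mathcal A$ consists of the distributions with all entries at least a rational $\varepsilon\in(0,1/V)$, the loss is $-\log a(y)$, and $B=\log(1/\varepsilon)$. In this case we assume that the true label distributions lie in $\mathcal A$.

A model $f$ maps contexts to predictions. Let $T_j(f)$ be its total loss on the unique examples of domain $j$. The training loss is
$$T(f)=\sum_j e_jT_j(f).$$

**Capacity-limited learners.** Consider models with rational predictions. The size $|f|$ is the length, in nats, of the shortest program that prints the predictions of $f$, on a fixed universal prefix machine that is given $d$. Networks can represent any such table. Up to a constant, $|f|$ is thus the size of the best-compressed weight file implementing $f$. Section 5.1 treats uncompressed files.

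A learner is *capacity-limited with price $\lambda\ge1$ and slack $\Delta$* if its output $\hat f$ always satisfies
$$T(\hat f)+\lambda|\hat f|\le\min_f\{T(f)+\lambda|f|\}+\lambda\Delta. \tag{1}$$
For $\Delta=0$, the model $\hat f$ has the lowest training loss at its size, and $-\lambda$ is a supporting slope of the curve of best training loss against size. How $\hat f$ was found is irrelevant.

**Thermal learners.** Given a prior $\pi$ on models and a training set $S$, let $\pi_S\propto\pi\exp(-T/\lambda)$. A learner is *thermal with error $s$* if the law $\rho_S$ of its output always satisfies $\mathrm{KL}(\rho_S\|\pi_S)\le s$. The equilibrium of Langevin training on the average loss, for any architecture, is thermal with $s=0$. In that case $\lambda$ is $D$ times the temperature.

**Notation for one domain.** In Section 4 we fix a domain $j$ and condition on the data of all other domains, which may be arbitrary. We write
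$$e=e_j,\qquad U=U_j,\qquad \beta=e/\lambda,\qquad w=eU/\lambda.$$
The domain has context distribution $P$ and label distributions $p_x$. Its test loss is $L(f)$, and $R(f)$ is the excess of $L(f)$ over the Bayes loss. Unless stated otherwise, constants $C$ depend only on the loss and the machine.

## 4 Analysis of the Optimal Repetition Count

### 4.1 Reduction to a Single Domain

**Theorem 4.1 (Price is temperature).** *A capacity-limited learner is thermal for the universal prior, with the same $\lambda$ and with error $s=\Delta+C\log(Dd)$.*

**Findings:** The other domains can now be absorbed into the prior of domain $j$. The resulting error is logarithmic, however much of the model they occupy.

### 4.2 Repeated versus Fresh Tokens

**Theorem 4.2 (Repetition below the price).** *Consider a thermal learner with error $s$.*

*(a) For every loss, the expected gap between test and training loss on the domain satisfies*
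$$\mathbb E\big[L(\hat f)-T_j(\hat f)/U\big]\le 2B\beta\,\mathbb EL(\hat f)+s/w.$$

*(b) For cross-entropy, there is a nonincreasing function $R^\infty$, not depending on $e$ or $U$, with the following property. If $\gamma=\sqrt{(B+1)\beta}<1$, then*
$$\frac{R^\infty((1+\gamma)w)-s/(\gamma w)}{1+\gamma}\le\mathbb ER(\hat f)\le\frac{R^\infty((1-\gamma)w)+s/(\gamma w)}{1-\gamma}.$$

**Findings:** The function $R^\infty$ is the domain's loss curve with unlimited unique data, including any transfer from other domains. Making $e$ passes over $U$ tokens gives the same $w$ as making one pass over $eU$ tokens. Part (b) therefore places both runs near the same point of this curve.

In part (a), the leading term is proportional to the repetition count times the validation loss. Domains with lower loss are thus guaranteed a given gap up to a higher count.

### 4.3 The Overfitting Threshold

For a label distribution $p$, let $L_p(a)=\sum_yp(y)\ell(a,y)$. Let $Q_\beta(p)$ be the distribution $Q$ on predictions that minimizes
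$$-\sum_yp(y)\log\int\exp(-\beta\ell(a,y))\,Q(\mathrm da). \tag{2}$$
This is the output distribution of the rate–distortion problem for $p$ at slope $\beta$. Define $\Phi_\beta(p)=\int L_p\,\mathrm dQ_\beta(p)$.

Let $f^\circ$ be an exact minimizer in (1) when domain $j$ is omitted. For a table $q$ of rational label distributions, let $K(q\mid f^\circ)$ be its size given $f^\circ$. Set
$$r=\inf_q\Big\{\mathbb E_x\mathrm{KL}(p_x\|q_x)+\frac{K(q\mid f^\circ)}U\Big\}+\frac{\Delta+\log(Dd)}U+U\sum_xP(x)^2.$$
The first term is small when a good predictor takes much less than $U$ nats to describe. The last is small when contexts rarely recur among the unique examples.

**Theorem 4.3 (Exact overfitting curve).** *Suppose that every $p_x$ lies in a compact set $\mathcal P$ on which (2) has a unique minimizer. There is a function $\omega$, depending only on the loss, the machine, $\beta$ and $\mathcal P$, with $\omega(r)\to0$ as $r\to0$, such that every capacity-limited learner satisfies*
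$$\big|\mathbb EL(\hat f)-\mathbb E_x\Phi_\beta(p_x)\big|\le\omega(r).$$
*Uniqueness holds in each case below. In each, $\Phi_\beta(p)$ equals the Bayes loss under the stated condition and is strictly larger otherwise.*

| Loss | Condition |
|---|---|
| Cross-entropy, with $e\ne\lambda$ | $e<\lambda$ |
| Squared loss on $[0,1]$, where $p$ has optimal sub-Gaussian variance proxy $\sigma^2$ | $e\le\lambda/(2\sigma^2)$ |
| Binary 0–1 loss, with noise rate $\rho<1/2$ | $e\le\lambda\log\frac{1-\rho}{\rho}$ |

*For cross-entropy with $e>\lambda$, we have $\Phi_\beta(p)=\big(1-\sum_yp(y)^2+o(1)\big)\log(1/\varepsilon)$ as $\varepsilon\to0$.*

**Findings:** The limiting curve contains neither $U$ nor the other domains. Above the cross-entropy threshold, the model scores on unseen contexts as if it drew a token from $p_x$ and predicted it with maximal confidence.

For the other two losses, the threshold falls as the noise rises, in the direction that Li et al. observed. For cross-entropy, the threshold itself does not depend on the domain's entropy.

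### 4.4 The Optimum on Zipf Domains

Below the threshold, Theorem 4.3 gives a flat curve. Locating the optimum requires the next order, which depends on the structure of the domain.

We use a next-token version of the knowledge-unit model of Li et al. A *Zipf domain* has at least $U$ units, and unit $k$ has probability $ck^{-b}$, where $b>1$. A context consists of the tag, the unit $k$, and an independent string $z$ with an arbitrary distribution. The label is drawn from a distribution $\theta_k$ attached to the unit. The $\theta_k$ are independent draws from a law $\mu$ on $\mathcal A$ that is not a point mass, and they are independent of the other domains. Expectations include these draws. Put $n=(cU)^{1/b}$, the rank of a unit that is seen once on average.

**Theorem 4.4 (Collapse of the loss curves).** *Consider cross-entropy, a Zipf domain and a capacity-limited learner. Let $U\to\infty$ with $\beta$ fixed and $\Delta+\log(Dd)=o(n)$. If $\beta<1$, then*
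$$\frac Un\,\mathbb ER(\hat f)\longrightarrow F(\beta)\in(0,\infty).$$
*For the given loss, $F$ depends only on $\mu$ and $b$, and $F(\beta)\to\infty$ as $\beta\to0$. If $\beta>1$ and $U\sum_xP(x)^2\to0$, the same quantity tends to infinity.*

Equation (7) in the appendix gives $F$ in terms of a problem about a single unit.

**Findings:** Changing the amount of unique data rescales the curve and does not move its minimum. Precisely, fix any finite set of ratios $e/\lambda$ that excludes $1$ and includes some ratio below $1$. Under the hypotheses of the theorem, the best ratio in this set eventually minimizes $F$ among those below $1$. Up to rounding, the transfer rule is therefore
$$e_{\rm target}=e_{\rm proxy}\cdot\frac{\lambda_{\rm target}}{\lambda_{\rm proxy}}. \tag{3}$$
The proxy and target may differ in size, in their amount of unique data, and in which other domains they repeat.

The appendix contains all proofs.

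## 5 Additional Analyses

### 5.1 Several Domains in an Uncompressed Network

The limit in Theorem 4.4 does not rely on ideal compression. In this subsection, a model is a feedforward threshold network whose output bits encode a point of $\mathcal A$. Its prefix-free file lists dense $0/1$ weight matrices at one bit per entry. Every other wire, threshold and matrix dimension takes a number of bits logarithmic in the size of the network. Now $|f|$ is the raw length of this file in nats.

**Theorem 5.1 (Budget equation).** *Let all domains be independent Zipf domains with a common exponent $b$, under cross-entropy. Fix $J$, the counts $e_j$ and a price $\lambda>\max_je_j$. Let the $U_j$ grow in fixed proportions, with $d=O(\log D)$. If $\hat f$ minimizes $T(f)+\lambda|f|$ over threshold networks, then for every $j$,*
$$\frac{U_j}{n_j}\,\mathbb ER_j(\hat f)\longrightarrow F_j(e_j/\lambda).$$
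*Moreover, for functions $I_j$ determined by $\mu_j$, $b$ and the loss,*
$$\mathbb E|\hat f|=\sum_jn_jI_j(e_j/\lambda)+o(D^{1/b}). \tag{4}$$

**Findings:** At a given model size $M$, repeating one domain affects the others only by changing the $\lambda$ that solves (4). For a fixed recipe, that equation involves $D$ and $M$ only through $D/M^b$. As $b\to1$, this ratio becomes proportional to TPP.

### 5.2 Reading the Price from a Scaling Law

Let $T_0^*(m)$ be the lowest web training loss among models of size at most $m$.

**Proposition 5.2 (Price for scarce domains).** *Let $\hat f$ satisfy (1) and have size $M$. Put $\Lambda=U_0AM^{-\kappa}$, where $A,\kappa>0$. Suppose that, for some $\eta\in(0,1/4]$ and all $m\in[M/2,2M]$,*
$$|T_0^*(m)-U_0(E+Am^{-\kappa})|\le\eta\Lambda,\qquad B\sum_{j\ge1}e_jU_j\le\eta\Lambda,\qquad\Delta\le\eta M.$$
*Then $\lambda=(1+O_\kappa(\sqrt\eta))\,\kappa\Lambda/M$.*

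**Findings:** Suppose that each of $N$ parameters holds $c_0$ nats and that the web supplies almost all tokens. Then
$$\lambda\approx\frac{\mathrm{TPP}}{c_0}\left|\frac{\partial\,(\text{web training loss per token})}{\partial\log N}\right|.$$

As a rough check, the size term $406.4N^{-0.34}$ of Hoffmann et al. (2022) has slope $0.12$ at $N=10^9$. Measured capacities are 3.6 bits per parameter (Morris et al., 2025) and 2 bits (Allen-Zhu and Li, 2024). At $\mathrm{TPP}=100$, these give $\lambda\approx5$ and $\lambda\approx9$. Li et al. report optima between 3 and 6, at a TPP above 100. This is only a comparison of magnitudes, since their domains are too large for the proposition to apply.

While the power law holds, the price scales as $D/N^{1+\kappa}$, the same combination that governs fact acquisition in Gu et al. (2025). At fixed TPP it falls as $N^{-\kappa}$. By Theorem 4.3, a count between the target's price and the proxy's price is then safe on the proxy and overfits on the target. A proxy should match $D/N^{1+\kappa}$, or its count should be corrected by (3).

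For Langevin learners, $\lambda$ is instead set by optimization noise. Lowering the temperature shrinks the range covered by Theorem 4.2. This is consistent with the finding of Li et al. that earlier learning-rate decay permits fewer repetitions.

## 6 Conclusion and Future Directions

For learners limited only by size, the repetition count acts through its ratio to the price of capacity. This ratio decides when repeated data can replace fresh data, where overfitting begins, and, on Zipf domains, which count is best. It also accounts for how independent domains interact.

Two questions remain. The first is the critical case $e=\lambda$ under cross-entropy, where (2) has many minimizers. This case matters when a domain is too large to memorize and its repetition raises the price. The second is whether finite-time SGD has an effective price that obeys the same law.

## References

- Z. Allen-Zhu and Y. Li (2024). Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405.
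- A. Barron and T. Cover (1991). Minimum complexity density estimation. *IEEE Trans. Inf. Theory*.
- Y. Bu et al. (2021). Characterizing and understanding the generalization error of transfer learning with Gibbs algorithm. arXiv:2111.01635.
- J. Chudnovsky et al. (2026). Internal data repetition destroys language models. arXiv:2606.24998.
- D. Donoho (2002). The Kolmogorov sampler. Stanford technical report.
- R. Gallager (1968). *Information Theory and Reliable Communication*. Wiley.
- X. Gu, K. Lyu, J. Li and J. Zhang (2025). Data mixing can induce phase transitions in knowledge acquisition. arXiv:2505.18091.
- I. Harel et al. (2024). Provable tempered overfitting of minimal nets and typical nets. arXiv:2410.19092.
- D. Hernandez et al. (2022). Scaling laws and interpretability of learning from repeated data. arXiv:2205.10487.
- J. Hoffmann et al. (2022). Training compute-optimal large language models. arXiv:2203.15556.
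- I. Kuzborskij, N. Cesa-Bianchi and C. Szepesvári (2019). Distribution-dependent analysis of Gibbs-ERM principle. arXiv:1902.01846.
- J. Li et al. (2026). Scaling domain data repetition in LLM pretraining. arXiv:2608.14071.
- B. Lindsay (1983). The geometry of mixture likelihoods, parts I and II. *Ann. Statist.*
- N. Manoj and N. Srebro (2023). Shortest program interpolation learning. *COLT*.
- J. Morris et al. (2025). How much do language models memorize? arXiv:2505.24832.
- N. Muennighoff et al. (2023). Scaling data-constrained language models. arXiv:2305.16264.
- A. Sedova et al. (2026). Scaling laws for mixture pretraining under data constraints. arXiv:2605.12715.
- N. Vereshchagin and P. Vitányi (2010). Rate distortion and denoising of individual data using Kolmogorov complexity. *IEEE Trans. Inf. Theory*.
- Z. Wang and T. Kanamori (2026). Selecting repetition counts across model scales in data-constrained pretraining. arXiv:2610.05126.
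- T. Weissman and E. Ordentlich (2005). The empirical distribution of rate-constrained source codes. *IEEE Trans. Inf. Theory*.
- D. Wu et al. (2026). When do data mixtures improve scaling laws? Insights from high-dimensional regression. arXiv:2609.38011.
- T. Yan et al. (2025). Larger datasets can be repeated more. arXiv:2511.13421.
- Z. Yang, Y. Miao and B. Bordelon (2026). A scaling theory of multi-epoch pretraining. arXiv:2611.03590.
- T. Zhang (2006). From ε-entropy to KL-entropy. *Ann. Statist.*
- K. Zhou et al. (2026). Repetition mismatch. arXiv:2606.07597.
- X. Zhu and N. Srebro (2025). Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification. arXiv:2503.02110.

## Appendix A: Proofs

### A.1 Proof of Theorem 4.1

The universal prior $\mathbf m(f)$ is the sum of $2^{-l}$ over all programs that print $f$, where $l$ is the program's length in bits. Its total mass is at most one, and $\mathbf m(f)\ge\exp(-|f|)$. Normalizing it does not change $\pi_S$.

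For a list $\sigma$ of $D$ examples, let $\tilde T_\sigma(f)$ be a computable integer within $1$ of the total loss of $f$ on $\sigma$. Call the sets $\{f:\tilde T_\sigma(f)=v\}$, for $-1\le v\le DB+1$, *level sets*. Over all $\sigma$ and $v$, there are at most $2^n$ of them, where in this proof $n=O(Dd)$.

We claim that, for every integer $m\ge0$, a level set $A$ with $\mathbf m(A)\ge2^{-m}$ contains a model of size at most $m\log2+O(\log(n(m+2)))$.

Enumerate the programs that print models. Let the $i$th have length $l_i$ and output $f_i$, and put $q_i=\min\{1,(n+1)2^{m-l_i}\}$. We mark some programs as they appear. A level set is *hit* once it contains the output of a marked program. With $N_t$ marks after $t$ steps, define
$$W_t=\sum_{A\text{ not hit}}\ \prod_{i\le t:\,f_i\in A}(1-q_i)^{-1}+2^{N_t}\prod_{i\le t}(1+q_i)^{-1}.$$
Marking program $t$ with probability $q_t$ does not increase this potential in expectation. We can therefore computably choose an action that does not increase it, always marking when $q_t=1$. Hence $W_t\le2^{n+1}$ for all $t$.

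Since $\sum_iq_i\le(n+1)2^m$, the second term gives $N_t\le3(n+1)2^m$. If $A$ is never hit, the first term gives $(n+1)2^m\mathbf m(A)\le(n+1)\log2$, so $\mathbf m(A)<2^{-m}$. A marked model is specified by $D$, $m$ and its rank among the marks. This proves the claim.

Let $Z_S=\sum_f\mathbf m(f)\exp(-T(f)/\lambda)$. Some level set $A$ of the actual training list, with level $v$, satisfies
$$\mathbf m(A)\exp(-(v-1)/\lambda)\ge Z_S/(DB+3).$$
A constant model shows that $Z_S\ge\exp(-DB-C)$, so $m=\lceil-\log_2\mathbf m(A)\rceil$ is $O(D)$. The claim gives
$$\min_f\{|f|+T(f)/\lambda\}\le-\log Z_S+C\log(Dd).$$
By (1), every possible output has $\pi_S(\hat f)\ge\exp(-\Delta)(Dd)^{-C}$. Finally, $\mathrm{KL}(\rho_S\|\pi_S)\le\mathbb E_{\rho_S}[-\log\pi_S(\hat f)]$. ∎

### A.2 Three Lemmas

Let $\Pi\propto\pi\exp(-\sum_{i\ne j}e_iT_i/\lambda)$. This probability measure does not depend on the sample of domain $j$. Put $Z=\int\exp(-\beta T_j)\,\mathrm d\Pi$.

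**Lemma A.1 (Isolation).** *Let $h(f)$ be bounded, and let $Y>0$ have integrable logarithm. Both may depend on the domain's sample and latent variables. A thermal learner satisfies*
$$\mathbb Eh(\hat f)\le s-\mathbb E\log Z+\mathbb E\log Y+\log\int\mathbb E\Big[\frac{\exp(-\beta T_j(f)+h(f))}{Y}\Big]\Pi(\mathrm df).$$

*Proof.* We have $\pi_S=\Pi\exp(-\beta T_j)/Z$. The Donsker–Varadhan inequality gives $\int h\,\mathrm d\rho_S\le s+\log\int\exp(h)\,\mathrm d\pi_S$. Factor out $Y/Z$, take expectations, and apply Jensen's inequality. ∎

**Lemma A.2 (Replacement).** *Take the universal prior. Suppose that a program of length $K$ nats, given $f^\circ$ and finitely many fair bits, produces a table $\varphi$ of predictions on domain $j$. Then*
$$-\log Z\le K+C\log(Dd)-\log\mathbb E_\varphi\exp(-\beta T_j(\varphi)).$$

*Proof.* Let $f_\varphi$ equal $\varphi$ on domain $j$ and $f^\circ$ elsewhere. Concatenate a fixed header, the index $j\le D$, any program for $f^\circ$, the given program and its random bits. This shows that
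$$\mathbf m(f_\varphi)\ge\exp(-K)(Dd)^{-C}\,\mathbf m(f^\circ)\Pr(\varphi).$$
The two models have the same loss on the other domains, so the same inequality holds for $\Pi$. Section A.1, applied without domain $j$, gives $\Pi(f^\circ)\ge(Dd)^{-C}$. Multiply by $\exp(-\beta T_j(\varphi))$ and sum over $\varphi$. ∎

**Lemma A.3 (Envelope).** *Let $t$ and $Q$ range over compact metric spaces, and let $g(t,\tau,Q)$ and $\partial_\tau g$ be continuous. Suppose that $g(t,0,\cdot)$ has a unique minimizer $Q_t$, and put $G=\min_Qg$. Then $Q_t$ is continuous and, uniformly in $t$,*
$$\frac{G(t,\tau)-G(t,0)}\tau\longrightarrow\partial_\tau g(t,0,Q_t)\qquad(\tau\to0).$$

*Proof.* Let $(t_i,\tau_i)\to(t,0)$. By compactness and uniqueness, minimizers at $(t_i,\tau_i)$ and at $(t_i,0)$ both converge to $Q_t$. The difference $G(t_i,\tau_i)-G(t_i,0)$ lies between the values of $g(t_i,\tau_i,Q)-g(t_i,0,Q)$ at these two minimizers. Both values equal $\tau_i(\partial_\tau g(t,0,Q_t)+o(1))$. ∎

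For cross-entropy, write $\xi=\log(p_x(y)/f(y\mid x))$, and let $\Xi(f)$ be its sum over the domain's unique examples. The difference $T_j-\Xi$ does not depend on $f$. The first two lemmas therefore also hold with $\Xi$ in place of $T_j$ and with $\bar Z=\int\exp(-\beta\Xi)\,\mathrm d\Pi$ in place of $Z$.

### A.3 Proof of Theorem 4.2

**(a)** Take $Y=1$ and $h=-\beta T_j+(1-2\beta B)wL$. Since $\exp(-2\beta\ell)\le1-2\beta(1-\beta B)\ell$, we have
$$\mathbb E\exp(-\beta T_j+h)\le\exp(-wL).$$
Convexity gives $\mathbb E\log Z\ge\log\int\exp(-wL)\,\mathrm d\Pi$. Lemma A.1 yields $\mathbb Eh(\hat f)\le s$, which is the claim.

**(b)** Put $\chi=\beta(1-\beta)\varepsilon^\beta$. The function
$$u\mapsto1-u^\beta+\beta(u-1)-\chi(u-1-\log u)$$
is convex on $[\varepsilon,\infty)$ and vanishes with its derivative at $1$, so it is nonnegative there. Apply this to $u=\exp(-\xi)$, which has mean one. For every fixed $f$ and every $\beta<1$,
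$$\mathbb E\exp(-\beta\xi)\le1-\chi R(f). \tag{5}$$
Also, $\chi\ge\beta(1-\gamma^2)$.

Define $\Psi(v)=-\log\int\exp(-vR)\,\mathrm d\Pi$ and $R^\infty=\Psi'$. Since $\Psi$ is concave, $R^\infty$ is nonincreasing. Convexity gives $-\mathbb E\log\bar Z\le\Psi(w)$. Lemma A.1 with $Y=1$ and $h=((1-\gamma^2)w-v)R$ now gives
$$((1-\gamma^2)w-v)\,\mathbb ER(\hat f)\le s+\Psi(w)-\Psi(v)\le s+(w-v)R^\infty(v).$$
Take $v=(1-\gamma)w$ for the upper bound and $v=(1+\gamma)w$ for the lower bound. ∎

### A.4 Proof of Theorem 4.3

The idea is to add a small multiple of the test loss to the rate–distortion problem and differentiate. Define
$$u(y)=\int\exp(-\beta\ell(a,y)-\tau L_p(a))\,Q(\mathrm da),\qquad g(p,\tau,Q)=-\sum_yp(y)\log u(y),$$
and let $G=\min_Qg$. By convexity, $Q$ is a minimizer exactly when
$$\Gamma(a):=\sum_yp(y)\frac{\exp(-\beta\ell(a,y)-\tau L_p(a))}{u(y)}\le1\quad\text{for all }a. \tag{6}$$
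Since $\int\Gamma\,\mathrm dQ=1$, a minimizer is supported on $\{\Gamma=1\}$. Hence $\partial_\tau g(p,0,Q_\beta(p))=\int L_p\Gamma\,\mathrm dQ_\beta(p)=\Phi_\beta(p)$.

**Bounding $Z$.** Assume $r\le1$ and fix $\eta>0$. Choose a finite rational $\eta$-net of label distributions in $\ell_1$. For each net point, choose an $\eta$-optimal $Q$ at $\tau=0$, with finitely many rational atoms and dyadic weights.

Take a table $q$ for which the expression inside the infimum defining $r$ is at most $2r$. Independently for each $x$, draw $\varphi(x)$ from the distribution $Q_x$ attached to the net point nearest $q_x$. Since $0\le-\log u\le\beta B$ at $\tau=0$,
$$g(p_x,0,Q_x)\le G(p_x,0)+\eta+\beta B(\eta+\|p_x-q_x\|_1).$$
Pinsker's inequality gives $\mathbb E_x\|p_x-q_x\|_1\le2\sqrt r$.

The expectation over $\varphi$ factorizes over examples whose context occurs once. The expected number of other examples is at most $Ur$, and each costs at most $\beta B$. Lemma A.2 gives
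$$-\mathbb E\log Z\le U\big[\mathbb E_xG(p_x,0)+(1+\beta B)\eta+C_{\beta,\eta}\sqrt r\big].$$

**Bounding the test loss.** Let $u_x$ be the optimal $u$ for $(p_x,\tau)$. Take $Y=\prod_iu_{x_i}(y_i)$ and $h=-\tau UL$. By (6) and Hoeffding's lemma,
$$\mathbb E[\exp(-\beta T_j(f))/Y]\le\big(\mathbb E_x\exp(\tau L_{p_x}(f(x)))\big)^U\le\exp\big(\tau UL(f)+U\tau^2B^2/8\big).$$
Since $s/U\le Cr$, Lemma A.1 gives
$$\tau\,\mathbb EL(\hat f)\ge\mathbb E_x[G(p_x,\tau)-G(p_x,0)]-\tau^2B^2/8-(1+\beta B)\eta-C'_{\beta,\eta}\sqrt r.$$
Use both signs of $\tau$ and apply Lemma A.3. Choosing first $|\tau|$, then $\eta$, and then $r$ small proves the main assertion.

It remains to solve (2). In every case, strict convexity shows that the optimal $u$ is unique on the support of $p$.

**Cross-entropy.** For $\beta<1$, take the point mass at $p$. Then $\Gamma(a)=\sum_yp(y)^{1-\beta}a(y)^\beta\le1$, with equality only at $a=p$.

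For $\beta>1$, put $m=1-(V-1)\varepsilon$ and $z_\beta=m^\beta+(V-1)\varepsilon^\beta$. Let $v_y$ be the vertex of $\mathcal A$ that gives mass $m$ to $y$, and set
$$Q(v_y)=\frac{z_\beta\,p(y)-\varepsilon^\beta}{m^\beta-\varepsilon^\beta}.$$
These weights sum to one. They are positive because $z_\beta>\varepsilon^{\beta-1}$ and $p(y)\ge\varepsilon$.

We obtain $u=z_\beta p$ and $\Gamma(a)=\sum_ya(y)^\beta/z_\beta\le1$, with equality only at the vertices. As $u$ determines the weights, $Q$ is the unique minimizer. Since $Q$ is not the point mass at $p$, its loss exceeds the Bayes loss. That loss is
$$\Phi_\beta(p)=B-\log(m/\varepsilon)\sum_yp(y)Q(v_y),$$
and $Q(v_y)\to p(y)$ as $\varepsilon\to0$.

**Squared loss.** We follow Lindsay's (1983) argument for uniqueness. If $p$ has $V'$ atoms, then $\Gamma$ is a positive combination of $V'$ Gaussians, whose maximizers over $\mathbb R$ lie in $[0,1]$. Up to a positive factor, $\Gamma'$ is a sum of $V'$ exponentials with linear coefficients. It has at most $2V'-1$ zeros, so $\Gamma$ has at most $V'$ maximizers. Gaussian translates form a Chebyshev system, so $u$ determines the weights on these points.

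By (6), the point mass at the mean $\bar y$ is optimal exactly when $\mathbb E\exp(2\beta t(y-\bar y))\le\exp(\beta t^2)$ for all real $t$. This is the condition $2\beta\sigma^2\le1$.

**0–1 loss.** The optimal $u$ determines $Q$. For the point mass at the more likely label, (6) reads $(1-\rho)\exp(-\beta)+\rho\exp(\beta)\le1$. This is equivalent to $\beta\le\log\frac{1-\rho}\rho$. ∎

### A.5 Proof of Theorem 4.4

First let $\beta>1$. Describe $\theta_k$ to accuracy $1/U$ for $k\le\sqrt U$, and predict uniformly elsewhere. This shows that $r\to0$ uniformly in the $\theta_k$. The excess of $\Phi_\beta$ over the Bayes loss is continuous and positive on $\mathcal A$. Theorem 4.3 therefore gives $\liminf\mathbb ER(\hat f)>0$, while $U/n\to\infty$.

Now let $\beta<1$. Unit $k$ has expected count $t_k=(k/n)^{-b}$. Implicit constants may depend on $b$.

**Step 1: one unit.** Draw $\theta\sim\mu$, a count $m\sim\mathrm{Poisson}(t)$, and independent labels $y_1,\dots,y_m\sim\theta$. A model's behavior on the unit is described by the law $\nu$ of its prediction as $z$ varies. Define
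$$R_\theta(\nu)=\int\mathrm{KL}(\theta\|a)\,\nu(\mathrm da),\qquad X_{t,\tau}(\nu)=\exp(-\tau tR_\theta(\nu))\prod_{i\le m}\int\Big(\frac{a(y_i)}{\theta(y_i)}\Big)^\beta\nu(\mathrm da).$$
For a distribution $Q$ over such laws $\nu$, let
$$g(t,\tau,Q)=-\mathbb E\log\int X_{t,\tau}\,\mathrm dQ,\qquad G=\min_Qg.$$
We have $|\log X_{t,\tau}|\le(\beta m+|\tau|t)B$, so $g$ and $\partial_\tau g$ are continuous in the weak topology. Let $Y_{t,\tau}=\int X_{t,\tau}\,\mathrm dQ$ for a minimizer $Q$. Differentiating toward the point mass at $\nu$ gives
$$\mathbb E[X_{t,\tau}(\nu)/Y_{t,\tau}]\le1\quad\text{for every }\nu. \tag{$*$}$$

At $\tau=0$ the minimizer is unique. Replacing each $\nu$ by the point mass at its mean cannot decrease $X_{t,0}$. Unless $\nu$ is already a point mass, it strictly increases $X_{t,0}$ for some single label. A minimizer can therefore be viewed as a distribution on $\mathcal A$. Every label sequence has positive probability, so strict convexity fixes all the integrals $\int\prod_ia(y_i)^\beta\,\mathrm dQ$. These are the mixed moments of the bounded vector $(a(y)^\beta)_y$, and they determine $Q$.

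Call this minimizer $Q_t$, and define
$$\psi(t)=\partial_\tau g(t,0,Q_t),\qquad F(\beta)=\int_0^\infty\psi(x^{-b})\,\mathrm dx. \tag{7}$$
Here $\psi(t)=t\,\mathbb E\,\mathrm{KL}(\theta\|a)$, where $a$ is drawn from $Q_t$ reweighted by $\prod_ia(y_i)^\beta$. The reweighting has density at least $\varepsilon^{\beta m}$, so
$$\psi(t)\ge t\exp(-\beta Bt)\min_a\mathbb E\,\mathrm{KL}(\theta\|a).$$
The minimum is positive because $\mu$ is not a point mass. Integrating shows that $F(\beta)$ is at least a positive constant times $\beta^{-(1-1/b)}$.

**Step 2: bounding $\bar Z$.** For $0<\eta<1/2$, let $W_\eta=\{k:\eta\le k/n\le1/\eta\}$. We show that
$$-\mathbb E\log\bar Z\le\sum_{k\in W_\eta}G(t_k,0)+n\delta(\eta)+o(n), \tag{8}$$
where $\delta(\eta)=O(\eta\log(1/\eta)+\eta^{b-1})$.

Apply Lemma A.2 with a table that draws one prediction for each unit, independently across units. Its cost $-\mathbb E\log\mathbb E_\varphi\exp(-\beta\Xi)$ is a sum over units, which we divide into three groups.

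- **Units in $W_\eta$.** Fix $\eta'>0$. By continuity, $W_\eta$ splits into finitely many intervals, each with a single $\eta'$-optimal $Q$ having finitely many rational atoms and dyadic weights. Draw from that $Q$. The cost is at most $G(t_k,0)+\eta'+o(1)$ per unit. The $o(1)$ comes from replacing a binomial count by a Poisson count. It is uniform because the integrand is $O(1+m)$ and $t_k$ lies in a compact set.

- **Units with $k<\eta n$.** When $2^{-i-1}\le k/n<2^{-i}$, draw uniformly from a grid of $2^{O(i+1)}$ points in $\mathcal A$ with mesh at most $1/t_k$. Keeping only the point nearest $\theta_k$ bounds the cost by $O(i+1)$. The total is $O(n\eta\log(1/\eta))$.

- **Units with $k>n/\eta$.** Predict uniformly. The total cost is at most $\beta B\sum_{k>n/\eta}t_k=O(n\eta^{b-1}+1)$.

For fixed $\eta$ and $\eta'$, the program has length $O(\log(Ud))$. Since $\eta'$ is arbitrary, (8) follows.

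**Step 3: bounding the test loss.** Let $R_k(f)$ be the excess loss on unit $k$, so that $UR=\sum_kt_kR_k$. Fix $\eta_0\in[\eta,1/2)$. Set $\tau_k=\tau$ on $W_{\eta_0}$ and $\tau_k=0$ elsewhere. Take
$$Y=\prod_{k\in W_\eta}Y_{t_k,\tau_k},\qquad h=-\tau\sum_{k\in W_{\eta_0}}t_kR_k+\chi\sum_{k\notin W_\eta}t_kR_k,$$
where the $k$th factor of $Y$ is evaluated on unit $k$.

Suppose first that the sample size is $\mathrm{Poisson}(U)$. The units are then independent, so for fixed $f$ the expectation $\mathbb E[\exp(-\beta\Xi+h)/Y]$ factorizes. A factor in $W_\eta$ is at most one by $(*)$, after averaging over the strings $z$. Every other factor is at most one by (5).

Conditioning on sample size $U$ raises this bound to at most $3\sqrt U$. As in Step 2, $\mathbb E\log Y=-\sum_{k\in W_\eta}G(t_k,\tau_k)+o(n)$. Lemma A.1 and (8) yield
$$\mathbb Eh(\hat f)\le-\sum_{k\in W_{\eta_0}}[G(t_k,\tau)-G(t_k,0)]+n\delta(\eta)+o(n). \tag{9}$$

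Taking $\tau=0$ gives
$$\limsup\frac1n\,\mathbb E\sum_{k\notin W_\eta}t_kR_k(\hat f)\le\delta(\eta)/\chi. \tag{10}$$
Next, drop the nonnegative $\chi$ term from (9). Let $U\to\infty$, then $\eta\to0$, and then $\tau\to0$ from either side. Lemma A.3 gives
$$\frac1n\,\mathbb E\sum_{k\in W_{\eta_0}}t_kR_k(\hat f)\longrightarrow\int_{\eta_0}^{1/\eta_0}\psi(x^{-b})\,\mathrm dx.$$
By (10), enlarging the window increases this integral by at most $\delta(\eta_0)/\chi$. Hence $F(\beta)<\infty$. Letting $\eta_0\to0$ and using (10) again completes the proof. ∎

### A.6 Proof of Theorem 5.1

The network $\hat f$ minimizes $H(f)=|f|+\sum_j\beta_j\Xi_j(f)$, where $\beta_j=e_j/\lambda$. For any $h$,
$$h(\hat f)\le H(\hat f)+\log\sum_f\exp(-H(f)+h(f)).$$
Take $h$ from Step 3 for one domain. Let $Y$ be the product of the normalizers from Step 3 over all domains, with $\tau=0$ for the others. Kraft's inequality, $\sum_f\exp(-|f|)\le1$, and Jensen's inequality give
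$$\mathbb Eh(\hat f)\le\mathbb EH(\hat f)+\mathbb E\log Y+O(\log D). \tag{11}$$
It therefore suffices to construct a network whose expected $H$ is at most the sum over domains of the right side of (8). Inequality (9), with a constant multiple of $\delta$, and the limit then follow as before.

**Coding the units.** Fix an intensity $t$ in the window, and an $\eta'$-optimal $Q$ with finitely many rational atoms. Consider the channel that draws $a$ from $Q$ reweighted by $\prod_ia(y_i)^\beta$. Its mutual information plus $\beta$ times its expected $\Xi$ is at most $g(t,0,Q)$.

We use the lossy source coding theorem (Gallager, 1968, Chapter 9). For an i.i.d. source, a finite reproduction alphabet and an integrable distortion, it gives fixed-length block codes whose rate and expected distortion exceed those of a given channel by arbitrarily little. Here the source is a unit's label sequence, and the distortion is its total loss, which is at most $Bm$. Some block code thus costs at most $G(t,0)+2\eta'$ per unit.

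For a fixed code, the cost is continuous in the intensities of its units. The counts within one block also converge to independent Poisson counts. The code therefore stays $3\eta'$-optimal near $t$ for large $D$, and finitely many codes cover the window. Store their codeword indices in tables.

For $k<\eta n_j$, store the grid point from Step 2, with one table per dyadic range. Predict uniformly on the remaining units, including the boundedly many left over from incomplete blocks. The stored information plus $\sum_j\beta_j\Xi_j$ now has the required expectation.

**Building the network.** Splitting the entries into bits leaves $O(\log^2D)$ one-bit tables, each with $O(D^{1/b})$ entries. We use the classical square layout of a lookup table. Write a table with $v$ entries as a $\lceil\sqrt v\rceil\times\lceil\sqrt v\rceil$ weight matrix. Multiply it by a one-hot encoding of the column address, and select the required row.

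This takes $v+O(\sqrt v\,\mathrm{polylog}\,D)$ bits. Address arithmetic and decoding take $\mathrm{polylog}\,D$ further gates. The total overhead is $o(D^{1/b})$, which proves the first assertion.

**The size.** Let $\mathcal G_j(\beta)=\int_0^\infty G_j(x^{-b},0)\,\mathrm dx$. By Jensen's inequality and the constructions in Step 2,
$$0\le G_j(t,0)\le\min\{\beta Bt,\ C\log(2+t)\},$$
so this integral is finite. The integrand is concave in $\beta$, and it is differentiable by Lemma A.3 with $\beta$ as the perturbed parameter. Hence $\mathcal G_j$ is concave and differentiable on $(0,1)$.

The construction, together with (11) for $h=0$, shows that for every $\lambda>\max_je_j$,
$$\mathbb EH(\hat f)=\sum_jn_j\mathcal G_j(e_j/\lambda)+o(D^{1/b}).$$
The left side is concave in $1/\lambda$, with supergradient $\mathbb E\sum_je_j\Xi_j(\hat f)$. Supergradients converge when concave functions converge to a differentiable limit. Subtracting $\mathbb E\sum_j\beta_j\Xi_j(\hat f)$ gives (4), with $I_j(\beta)=\mathcal G_j(\beta)-\beta\mathcal G_j'(\beta)$. ∎

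### A.7 Proof of Proposition 5.2

In (1), compare $\hat f$ with the best web model of size at most $m$. Since $T(\hat f)\ge T_0^*(M)$,
$$T_0^*(M)+\lambda M\le T_0^*(m)+\eta\Lambda+\lambda m+\lambda\eta M.$$
Taking $m=(1\pm\sqrt\eta)M$ gives
$$\frac{1-(1+\sqrt\eta)^{-\kappa}-3\eta}{\sqrt\eta+\eta}\le\frac{\lambda M}\Lambda\le\frac{(1-\sqrt\eta)^{-\kappa}-1+3\eta}{\sqrt\eta-\eta}.$$
Both bounds equal $\kappa+O_\kappa(\sqrt\eta)$. ∎
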